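\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newcommand{\Veff}{\mathcal V_{\mathrm{eff}}}
\newcommand{\VO}{\mathcal V_{\mathrm O}}
\newcommand{\Vs}{\mathcal V_{*}}
\newcommand{\Dt}{\widetilde\Delta}

\title{Sharp Limits on Influence-Guided Endpoint Validation in Cox Regression\\[0.5em]
\large Worst-Case Variance Loss and the Number of Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When true failure indicators can be adjudicated for only a fraction $q$ of a cohort, records are often selected by their influence on the target Cox coefficient and by the uncertainty of their label. Hait (2026) pairs such a rule with an augmented estimator, OVAC, and asserts that this estimator is efficient. The assertion is false in general, and we determine how much can be lost. For one contrast in a correctly specified Cox model with bounded covariates, we compare asymptotic variances with the smallest variance allowed by any sequential design and any estimator. Validation rules are treated as known population quantities. The worst-case ratio for OVAC under its optimal rule is exactly $(1+\sqrt q)^2/(4q)$, provided the floor on validation probabilities is at most $q/(1+\sqrt q)$. For the best rule based on the target's influence and label uncertainty, followed by an efficient analysis, it is exactly $(1+\sqrt{2q})^4/\{q(3+2\sqrt{2q})^2\}$, or about $1/(9q)$ for small $q$. If the efficient influence function is recomputed between $K$ waves and the number of covariates is unrestricted, the worst-case ratio of the best scheme lies between $L$ and $L+O(L^{2/3}+1)$. Here $L=\omega/\{(2K+1)^2q\}$, and $\omega$ is an explicit index of label ambiguity. For schemes of this kind, order $\sqrt{\omega/q}$ waves are therefore necessary and sufficient to keep the worst-case ratio bounded.
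\end{abstract}

\section{Introduction}

Large cohorts assembled from health records often have reliable follow-up times and covariates but unreliable event labels. Chart review can settle a label, at a cost that limits it to a small part of the cohort. The investigator must decide which records to review and how to analyze the result.

Hait (2026) answers both questions. Orthogonal validation-augmented Cox (OVAC) regression puts an augmented pseudo-event into the ordinary Cox score. The accompanying design samples each record in proportion to its influence on the target coefficient times the conditional standard deviation of its label. Because the ingredients are initially unknown, the rule is to be updated over several waves.

We ask how far this procedure can be from the best use of the same budget. We also ask how much of the gap can be closed while keeping its design principle: by an efficient analysis, by a better formula in the same ingredients, or by recomputing the influence function after every wave.

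\subsection{Prior work on efficiency and validation design}

The augmented Cox score for missing failure indicators is due to Liu and Wang (2010). Robins et al.\ (1994) showed that, in a restricted full-data model, the efficient observed-data estimator generally augments a different score from the one that is efficient with full data. Nan et al.\ (2004) developed this theory for Cox regression with missing covariates, and Chen and Breslow (2004) obtained a closed form for mean regression with a surrogate outcome. Our Proposition 1 specializes that theory. Its extension to sequential designs follows the least-favorable-submodel argument of Armstrong (2022). We use the proposition as a tool and claim no novelty for it.

Allocation by the full-data influence function appears in Reilly and Pepe (1995), Han et al.\ (2021), Chen and Lumley (2022), and Wang et al.\ (2023). McIsaac and Cook (2015) and Kluger and Bates (2026) study multi-wave versions. Designs for efficient estimators are treated by Tao et al.\ (2020) and Chiba and Morikawa (2026). Closest to our question, Kolossov et al.\ (2023) show that reweighted and influence-based data selection can be substantially suboptimal for empirical risk minimization. We know of no earlier minimax bound over a whole class of influence-guided validation rules, or of bounds on the number of waves that such rules need.

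Three ideas come from other fields. Theorem 1 is a budgeted relative of the Kantorovich bound on the inefficiency of least squares (Bloomfield and Watson, 1975). The chain in our multi-wave lower bound is modeled on lower bounds for iterative quadratic minimization, where the factor $(2K+1)^{-2}$ also occurs (Nemirovsky, 1992; Nesterov, 2004). Charging each increase in weights to an increase in energy is a device from reweighted least-squares algorithms (Christiano et al., 2011; Ene and Vladu, 2019).

\subsection{Contribution and novelty boundary}

We make three contributions. First, we find the exact worst-case loss of OVAC under its optimal design, for floors up to $q/(1+\sqrt q)$. As the floor tends to zero, the whole loss can be caused by the design, so that no reanalysis recovers it. Second, we find the exact minimax loss of one-wave rules based on the target's influence and label uncertainty. At small budgets, the best of them improves the worst case only by a factor of $9/4$. Third, we bound the minimax loss after $K$ waves from both sides, with matching leading constants when the loss is large. The upper bound is attained by an explicit scheme that allocates by an alternating sum of influence functions.

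The results concern first-order variances under a correct Cox model. As in Theorem 5 of Hait (2026), the rules are population quantities, and we do not study the error from estimating them. The one-wave examples have two covariates, and the $K$-wave example has $K+1$. The lower bounds do not apply to rules that use the full covariate vector directly.

Section 2 gives the framework and the correct information bound. Sections 3--5 present the three results, and Section 6 discusses their scope. All proofs are in Appendix A.

\section{Statistical framework}

\subsection{Survival process and internal validation}

Let $U=\min(T,C)$ and $\Delta=1(T\le C)$. Phase I records $V=(U,X,\Dt,A)$ for $n$ independent subjects, where $\Dt$ is an error-prone indicator and $A$ is auxiliary. The target is $a^\top\beta_0$ for a fixed $a\ne0$. We assume the following throughout.

\begin{itemize}
\item[(A1)] $X$ is bounded. Given $X$, the times $T$ and $C$ are independent, and $T$ has hazard $\lambda_0(t)\exp(\beta_0^\top X)$. The time $C$ has a hazard on $[0,\tau)$ and its remaining mass at $\tau$. The probability $\Pr(U=\tau\mid X)$ is bounded away from zero.
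\item[(A2)] The Cox information $I_0=E[\Delta\{X-E(X\mid U,\Delta=1)\}^{\otimes2}]$ is positive definite.
\end{itemize}

The baseline hazard and the laws of $X$, of $C$ given $X$, and of $(\Dt,A)$ given $(U,X,\Delta)$ are otherwise unrestricted. The symbol $\sup_P$ ranges over all such laws, covariate dimensions, and contrasts. Write $p=\Pr(\Delta=1\mid V)$ and $\bar p=\Pr(\Delta=1\mid U,X)$.

A \emph{design} is a known function $\pi(V)\le1$ that is bounded away from zero. Records are validated independently with probability $\pi(V)$. With $R$ the validation indicator, the pseudo-event is $D=p+R(\Delta-p)/\pi$. The budget is $E\pi\le q$, where $0<q<1$.

\subsection{The information bound}

For functions $h$ and $k$ of $(U,X)$, define
\[
\langle h,k\rangle=E(\Delta hk),\qquad
Q_\pi(h,k)=E(D^2hk)=E\left[hk\left\{p^2+\frac{p(1-p)}{\pi}\right\}\right].
\tag{1}
\]
Write $\|h\|^2=\langle h,h\rangle$ and $Q_\pi(h)=Q_\pi(h,h)$, so that $Q_\pi(h)\ge\|h\|^2$. Let $\mathcal H$ be the affine set of $h$ with $\|h\|<\infty$ and
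\[
\langle h,\,b^\top X+\alpha(U)\rangle=a^\top b
\quad\text{for all vectors $b$ and bounded functions $\alpha$.}
\tag{2}
\]
We call its elements \emph{influence coefficients}. Their integrals against the failure martingale are full-data influence functions for $a^\top\beta_0$. Put
\[
w_\pi(U,X)=\frac{\bar p}{E(D^2\mid U,X)},\qquad
\bar x_\pi(U)=\frac{E(w_\pi X\mid U,\Delta=1)}{E(w_\pi\mid U,\Delta=1)},
\tag{3}
\]
with $w_\pi=1$ where $\bar p=0$, and $\bar x_\pi=0$ at times without events. Finally, let
\[
I_\pi=E\{\Delta w_\pi(X-\bar x_\pi)^{\otimes2}\},\qquad
h_\pi=w_\pi\,a^\top I_\pi^{-1}(X-\bar x_\pi),\qquad
\Veff(\pi)=a^\top I_\pi^{-1}a.
\tag{4}
\]

\medskip\noindent\textbf{Lemma 1 (Projection identity).} For every design, $h_\pi\in\mathcal H$ and $Q_\pi(h_\pi,h)=\Veff(\pi)$ for all $h\in\mathcal H$. Hence $\Veff(\pi)=\min_{h\in\mathcal H}Q_\pi(h)$.

\medskip
Let $h_0$ denote $h_\pi$ under complete validation, $\pi\equiv1$. This is the Cox leverage $a^\top I_0^{-1}c_0$ of Hait (2026). Equation (35) of that paper, the asymptotic variance of OVAC, equals
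\[
\VO(\pi)=Q_\pi(h_0).
\tag{5}
\]
Our benchmark and the \emph{loss} of a design are
\[
\Vs(q)=\inf_{E\pi\le q}\Veff(\pi),\qquad
\mathcal L(\pi)=\Veff(\pi)/\Vs(q).
\tag{6}
\]

To interpret the benchmark, define the \emph{local risk} of estimators $T_n$ as the supremum, over smooth submodels $P_\theta$ through $P$, of
\[
\lim_{c\to\infty}\liminf_{n\to\infty}\ \sup_{|\theta|\le c/\sqrt n}nE_\theta(T_n-a^\top\beta_\theta)^2 .
\]
A \emph{sequential procedure} sees all phase-I records and then validates them one at a time. Each choice may depend on all data seen so far and on independent randomization.

\medskip\noindent\textbf{Proposition 1 (Information bounds).}
(a) Under a design $\pi$, every estimator has local risk at least $\Veff(\pi)$. Weighting the pseudo-events and the risk sets by $w_\pi$, with $p$ and $w_\pi$ fixed at their values under $P$, gives an estimator with asymptotic variance $\Veff(\pi)$ at $P$.
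(b) If a sequential procedure validates at most $nq$ records in expectation under every law, then every estimator based on it has local risk at least $\Vs(q)$.

\medskip
Part (a) contradicts Theorems 3 and 4 of Hait (2026). For example, let $X=\pm1$ be a fair sign independent of $(U,\Dt,\Delta)$, and let $p=1/2$ before $\tau$. Take $\pi=1$ before the median observed event time and $\pi=1/7$ afterward. Then $w_\pi=1$ for half of the events and $w_\pi=1/4$ for the rest, so
\[
\VO/\Veff=E(1/w_\pi\mid\Delta=1)\,E(w_\pi\mid\Delta=1)=25/16.
\]
The gap in the argument is in Lemma 4 of that paper, which produces a gradient but does not show that it lies in the tangent space. The variance formula (5) and the rule that minimizes it are unaffected.

\subsection{Label ambiguity and reference models}

With the convention $0/0=0$, define
\[
\eta(U,X)=\frac{E\{\sqrt{p(1-p)}\mid U,X\}}{\bar p},\qquad
\omega=E(\bar p\,\eta^2).
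\tag{7}
\]
We call $\omega$ the \emph{ambiguity index}. By Cauchy--Schwarz, $\omega\le\Pr(\Delta=0)<1$. Suppose that $A$ is absent, $\lambda_0>0$, and $\Dt$ has nondifferential sensitivity $Se$ and specificity $Sp$. Bayes' rule then gives $\eta^2=B(1-\bar p)/\bar p$ before $\tau$, and therefore
\[
\omega=B\Pr(\Delta=0,\,U<\tau),\qquad
B=\left\{\sqrt{Se(1-Sp)}+\sqrt{Sp(1-Se)}\right\}^2 .
\tag{8}
\]

All our extremal examples are \emph{reference models} of the following form. Fix $\rho,Se,Sp\in(0,1)$ and $\tau>0$. The event hazard is $\rho$, the censoring hazard is $1-\rho$, misclassification is nondifferential, and $A$ is absent. The vector $X$ has a finitely supported, symmetric law and is independent of $(U,\Dt,\Delta)$, so $\beta_0=0$. In these models $\omega=(1-e^{-\tau})(1-\rho)B$, which can take any value in $(0,1)$.

\section{Worst-case loss of OVAC and its validation rule}

Let $\sigma=|h_0|\sqrt{p(1-p)}$. For a floor $0<\varepsilon<q$, let $\pi^N_\varepsilon$ minimize $\VO(\pi)$ subject to $\varepsilon\le\pi\le1$ and $E\pi\le q$. This is the clipped Neyman rule of Hait (2026, Theorem 5), which is proportional to $\sigma$ between the bounds.

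\medskip\noindent\textbf{Theorem 1 (Exact loss of the Neyman rule).} Let $\Gamma_N(q)=(1+\sqrt q)^2/(4q)$. For $0<\varepsilon\le q/(1+\sqrt q)$,
\[
\sup_P\frac{\VO(\pi^N_\varepsilon)}{\Vs(q)}=\Gamma_N(q).
\tag{9}
\]
Moreover, $\lim_{\varepsilon\downarrow0}\sup_P\mathcal L(\pi^N_\varepsilon)=\Gamma_N(q)$. Both statements remain true when $P$ is restricted to reference models with two covariates.

\medskip
By Proposition 1(b), no sequential procedure can improve on optimally designed OVAC by more than $\Gamma_N(q)$. The second statement shows that, for small floors, correcting the estimator does not improve the worst case. In the example, a small group of records has no influence on the target under complete validation. Under partial validation, that group is needed to determine the other coefficient.

\section{The best influence-guided rule}

We now allow any formula in the ingredients of the Neyman rule, together with the follow-up time, the surrogate label, and $\eta$.

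\medskip\noindent\textbf{Definition 1 (Influence-guided schemes).} A \emph{$K$-wave scheme} is a sequence of designs $\pi_1,\ldots,\pi_K$ with $E\pi_K\le q$ such that each $\pi_j$ is a measurable function of the record's values of
\[
U,\ \Dt,\ p,\ \eta,\ h_0,\ h_1,\ \ldots,\ h_{j-1},
\qquad\text{where }h_i=h_{\pi_i}\text{ for }i\ge1.
\tag{10}
\]
The loss of the scheme is $\mathcal L(\pi_K)$.

\medskip
Here $\pi_j$ represents the cumulative inclusion probability after wave $j$. The functions may be chosen with full knowledge of $P$, and our lower bounds do not require $\pi_j$ to increase with $j$.

\medskip\noindent\textbf{Theorem 2 (Exact one-wave minimax loss).} Let
\[
\Gamma_1(q)=\frac{(1+\sqrt{2q})^4}{q\,(3+2\sqrt{2q})^2}.
\tag{11}
\]
(a) For every $P$, there is a design $\pi^\dagger$ with $E\pi^\dagger\le q$ and $\mathcal L(\pi^\dagger)\le\Gamma_1(q)$. It is a function of $\sigma$, and this function depends only on $q$ and the law of $\sigma$.

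\noindent(b) For every $(\rho,Se,Sp,\tau)$, there is a reference model with two covariates in which every one-wave scheme has loss at least $\omega\Gamma_1(q)$.

\noindent Consequently, $\sup_P\inf_{\pi_1}\mathcal L(\pi_1)=\Gamma_1(q)$, where the infimum is over one-wave schemes.

\medskip
As $q\downarrow0$, we have $\Gamma_N(q)\sim1/(4q)$ and $\Gamma_1(q)\sim1/(9q)$. A better formula improves the constant but leaves the order $1/q$ unchanged.

\section{Multi-wave validation}

A natural remedy is to recompute the efficient coefficient under the current design and let it guide the next wave. Definition 1 covers every way of doing so. The following scheme is minimax to leading order when the loss is large.

\subsection{Algorithm 1: alternating Neyman allocation}

Assume $\omega>0$ and fix $0<\gamma<1/2$. Start from
\[
\pi_0=\min\left\{1,\ \gamma q+\frac{(1-2\gamma)q\,\eta\sqrt{p(1-p)}}{\omega}\right\},
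\qquad M=1+\frac{\omega}{(1-2\gamma)q}.
\tag{12}
\]
The base design $\pi_0$ is part of the first wave, and $h_0$ still denotes the full-data coefficient. Put $v_0=M\|h_0\|^2$, $v_j=Q_{\pi_j}(h_j)$ for $j\ge1$, and $r_{-1}=0$. For $j=0,\ldots,K-1$, set
\[
r_j=\frac{2h_j}{v_j}-r_{j-1},\qquad
\pi_{j+1}=\max\left[\pi_j,\ \min\left\{1,\frac{|r_j|\sqrt{p(1-p)}}{\nu_j}\right\}\right].
\tag{13}
\]
Here $\nu_j\ge0$ is the smallest number for which $E(\pi_{j+1}-\pi_j)\le\gamma q/K$, with $x/0=\infty$ for $x>0$.

The probabilities increase with $j$, so the waves can be drawn in order. Since $E\{\eta\sqrt{p(1-p)}\}=\omega$, we have $E\pi_K\le q$. The scheme uses only the variables in (10) and their joint law. It does not need $\Vs(q)$.

\subsection{Matching bounds}

\noindent\textbf{Theorem 3 (Loss after $K$ waves).} Let $K\ge1$, and put
\[
L=\frac{\omega}{(2K+1)^2q},\qquad \chi=\frac{1-\sqrt q}{1+\sqrt q}.
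\]
(a) For every $(\rho,Se,Sp,\tau)$, there is a reference model with $K+1$ covariates in which every $K$-wave scheme satisfies
\[
\mathcal L(\pi_K)\ \ge\ \frac{\omega}{\{1-(1-\sqrt q)\chi^K\}^2}\ \ge\ L.
\tag{14}
\]
(b) For every $P$ with $\omega>0$, in any dimension, Algorithm 1 satisfies
\[
\mathcal L(\pi_K)\le\left(\sqrt{\frac{L}{1-2\gamma}}+\sqrt{4+\frac1\gamma}\right)^2 .
\tag{15}
\]

\medskip\noindent\textbf{Corollary 1 (Number of waves).} Among laws of any dimension with a given index $\omega\in(0,1)$, the worst-case loss of the best $K$-wave scheme lies between $L$ and $L+O(L^{2/3}+1)$, with an absolute implied constant. Guaranteeing a loss of at most $\ell$ requires $2K+1\ge\sqrt{\omega/(\ell q)}$. If $2K+1\ge\sqrt{\omega/q}$, a loss of at most $18$ is guaranteed.

\medskip
In the example for (14), the covariates form a chain, and each adjustment coefficient is tied to the next. The target's influence coefficient can distinguish the useful records in one link only after the design has distinguished those in the preceding link. Each wave therefore advances by at most one link.

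Table 1 evaluates the bounds. In all three examples, the competing procedure is elementary. It validates a covariate-defined subgroup of probability $q$ and fits ordinary Cox regression to that subgroup.

\begin{table}[htbp]
\centering
\caption{Worst-case variance ratios over all laws. The first two columns of ratios are exact up to rounding. The last two are the lower bounds (14) as $\omega\uparrow1$.}
\small
\begin{tabular}{lrrrr}
\toprule
$q$ & OVAC, Neyman rule & Best one-wave rule & Two waves & Three waves\\
\midrule
0.1 & 4.33 & 2.89 & $\ge1.50$ & $\ge1.22$\\
0.01 & 30.25 & 15.75 & $\ge6.32$ & $\ge3.88$\\
0.001 & 266.1 & 124.8 & $\ge46.4$ & $\ge25.2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

A record's influence on one coefficient describes its role in a particular analysis. It can say little about the record's value under a different design. The factors $1/(4q)$, $1/(9q)$, and $\omega/\{(2K+1)^2q\}$ measure the worst consequence of that difference. An investigator who trusts the Cox model can avoid it by minimizing $a^\top I_\pi^{-1}a$ directly, which takes the adjustment covariates into account.

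The examples are constructed extremes, and the large losses in Theorem 3 require $q$ to be much smaller than $\omega$. The simulation in Hait (2026), with $q\approx0.29$ and $B\approx0.47$, is outside that regime. The gains also depend on proportional hazards. Under misspecification, the weighted and unweighted estimators generally have different limits; Lumley (2017) examines this tradeoff. We have not determined the exact minimax loss at fixed $q$ for $K\ge2$, or the number of waves needed when the covariate dimension is fixed.

\appendix
\section{Full mathematical proofs}

We use two standard results. The first is the minimax theorem of Sion (1958). If $f(x,y)$ is concave and upper semicontinuous in $x$ on a compact convex set, and convex and lower semicontinuous in $y$ on a convex set, then $\max_x\inf_yf=\inf_y\max_xf$. We apply it with the weak topology on closed, bounded, convex subsets of $L_2$. The second is the van Trees inequality (Gill and Levit, 1995). In a smooth scalar model, with a smooth prior density vanishing at the ends of its support, the Bayes squared error is at least the reciprocal of the sum of the average Fisher information and the prior information.

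\subsection{Proof of Lemma 1}

\begin{proof}
We have $\inf\pi\le w_\pi\le1$, so $I_\pi\succeq(\inf\pi)I_0$ is invertible. By (3), $E\{\Delta w_\pi(X-\bar x_\pi)\alpha(U)\}=0$ for bounded $\alpha$, and hence $h_\pi$ satisfies (2).

Conditioning on $(U,X)$ gives $Q_\pi(k,h)=\langle k/w_\pi,h\rangle$. The function $h_\pi/w_\pi$ has the form $b^\top X+\alpha(U)$ with $b=I_\pi^{-1}a$. Thus (2) gives $Q_\pi(h_\pi,h)=\Veff(\pi)$ for $h\in\mathcal H$. It follows that $Q_\pi(h)=\Veff(\pi)+Q_\pi(h-h_\pi)$.
\end{proof}

\subsection{Proof of Proposition 1}

\begin{proof}
\emph{Step 1: attainment.} Write $w=w_\pi$ and consider the score
\[
\sum_{i=1}^n D_i\,w(U_i,X_i)\left\{X_i-
\frac{\sum_{l:U_l\ge U_i}w(U_i,X_l)e^{\beta^\top X_l}X_l}
{\sum_{l:U_l\ge U_i}w(U_i,X_l)e^{\beta^\top X_l}}\right\}.
\]
Use the filtration that reveals $X_i$ at time zero and the rest of record $i$ at $U_i$. Since $E(D\mid V,\Delta)=\Delta$, the process $D\,1(U\le t)$ has the same continuous compensator as $\Delta\,1(U\le t)$. Let $M^D$ be the resulting martingale.

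At $\beta_0$, the score is a sum of integrals of bounded predictable processes against the $M_i^D$. The risk-set mean converges in probability to $\bar x_\pi(t)$ for almost every event time $t$. By the martingale isometry and dominated convergence, replacing it by that limit changes the score by $o_p(\sqrt n)$. The derivative of the score, divided by $n$, converges to $-I_\pi$ at $\beta_0$ and is uniformly Lipschitz in $\beta$. There is therefore a consistent root whose contrast has influence function $\int h_\pi\,dM^D$. Its variance is $E(D^2h_\pi^2)=\Veff(\pi)$.

\emph{Step 2: submodels.} Let $\mathcal S$ be the convex set of bounded functions $\psi(V,\Delta)$ that vanish when $U=\tau$ and satisfy
\[
E(\psi\mid U,X,\Delta=1)=b^\top X+\alpha(U)\quad\text{with }a^\top b=1\text{ and $\alpha$ bounded.}
\]
Write $\psi_d=E(\psi\mid U,X,\Delta=d)$. Define $P_\theta$ by multiplying the event hazard by $e^{\theta\psi_1}$, the censoring hazard by $e^{\theta\psi_0}$, and the conditional density of $(\Dt,A)$ by $1+\theta(\psi-\psi_\Delta)$. For small $|\theta|$, this is a Cox model with $a^\top\beta_\theta=a^\top\beta_0+\theta$. By (A1), its log likelihood ratio has uniformly bounded first and second derivatives in $\theta$.

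The score at zero is $\psi$ minus its compensator, which is a function of $(U,X)$. Its conditional mean given $V$ is the compensated version of $E(\psi\mid V)$. By the isometry, the information per record under $\pi$ is
\[
\mathcal J_\pi(\psi)=E\left[\{E(\psi\mid V)\}^2+\pi\operatorname{Var}(\psi\mid V)\right].
\]
Take $\psi=h_\pi\{p+(\Delta-p)/\pi\}/\Veff(\pi)$. Then $\psi_1=h_\pi/\{w_\pi\Veff(\pi)\}$, so $\psi\in\mathcal S$, and $\mathcal J_\pi(\psi)=1/\Veff(\pi)$. Apply the van Trees inequality with a prior on $[-c/\sqrt n,c/\sqrt n]$ whose information is $O(n/c^2)$. This proves (a).

\emph{Step 3: sequential procedures.} Let $\Pi=\{\pi:0\le\pi\le1,\ E\pi\le q\}$. For $\pi\in\Pi$ and $0<\delta<1$, the function $\pi'=(1-\delta)\pi+\delta q$ is a design within the budget, and $(1-\delta)\mathcal J_\pi\le\mathcal J_{\pi'}$. Step 2 and the minimax theorem give
\[
\inf_{\psi\in\mathcal S}\max_{\pi\in\Pi}\mathcal J_\pi(\psi)
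=\max_{\pi\in\Pi}\inf_{\psi\in\mathcal S}\mathcal J_\pi(\psi)\le1/\Vs(q).
\tag{A.1}
\]

Fix $\psi$. The selection probabilities of a sequential procedure do not depend on $\theta$, and the scores of successive labels are martingale differences given the phase-I data. The total information at $\theta$ therefore equals that of independent validation with probabilities
\[
\bar\pi(v)=n^{-1}\sum_i\Pr\nolimits_\theta(R_i=1\mid V_i=v).
\]
We have $E_\theta\bar\pi\le q$, and hence $E\bar\pi\le q+O(|\theta|)$. The bounds on the likelihood derivatives show that the total information is at most $n\{\max_\Pi\mathcal J_\pi(\psi)+O(|\theta|)\}$, uniformly over procedures. The van Trees inequality and (A.1) prove (b).
\end{proof}

\subsection{Auxiliary lemma for the examples}

In each example, the target is the coefficient of the initial coordinate $X_0$, which is orthogonal to the other coordinates. Put $\kappa=1-e^{-\tau}$. Then $I_0=\rho\kappa E(XX^\top)$, so $h_0$ is a constant multiple of $X_0$. Both $p$ and $\eta$ are functions of $(U,\Dt)$.

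\medskip\noindent\textbf{Lemma A.1.} In a reference model, let $g=b^\top X$. Let $k(X)$ be an odd function with $E(kX)=a$ and $\Pr(k\ne0)\le q$. Then every design satisfies
\[
\mathcal L(\pi)\ge\frac{\omega\,(a^\top b)^2}{E(g^2\pi)\,E(k^2)}.
\tag{A.2}
\]

\begin{proof}
The function $k/(\rho\kappa)$ belongs to $\mathcal H$. Using it with the designs $(1-\delta)1(k\ne0)+\delta q$ and letting $\delta\downarrow0$ gives $\Vs(q)\le E(k^2)/(\rho\kappa)$.

On $\{U<\tau\}$, we have $\eta^2=\omega/(\rho\kappa)$, and conditional Cauchy--Schwarz gives
\[
\frac1{w_\pi}\ge\frac{E\{p(1-p)/\pi\mid U,X\}}{\bar p}\ge\frac{\bar p\,\eta^2}{E(\pi\mid U,X)}.
\]
Therefore
\[
(a^\top b)^2=\langle h_\pi,g\rangle^2\le\Veff(\pi)\,E(\bar p\,w_\pi g^2)
\le\Veff(\pi)\,\frac{\rho\kappa}{\omega}\,E(g^2\pi).
\]
Combining the two bounds proves (A.2).
\end{proof}

The two-covariate examples are specified by functions $\phi,g,k$ of a three-valued stratum, with
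\[
E\phi^2=1,\qquad E(k\phi)=1,\qquad E(kg)=E(g\phi),\qquad\Pr(k\ne0)\le q.
\tag{A.3}
\]
Let $\varsigma$ be an independent fair sign, and set $X=\varsigma\,(\phi,\ g-E(g\phi)\phi)^\top$. In both examples, the six support points are distinct and span the plane. The coordinates of $X$ are orthogonal, and Lemma A.1 applies to $\varsigma g$ and $\varsigma k$ with $a^\top b=E(g\phi)$.

\subsection{Proof of Theorem 1}

\begin{proof}
\emph{Step 1: upper bound.} Fix a design $\pi'$ with $E\pi'\le q$ and a coefficient $h\in\mathcal H$. Put
\[
\xi=E[h_0^2\{p^2+\pi'p(1-p)\}]/\|h_0\|^2\in(0,1].
\]
Lemma 1 gives $\langle h_0,h\rangle=\|h_0\|^2$. Writing $p=p^2+p(1-p)$ and applying Cauchy--Schwarz yields $\|h_0\|^2\le\xi\,Q_{\pi'}(h)$.

Let $u=q/(1+\sqrt q)$, $v=\sqrt q$, and $\pi=u+(v-u)\pi'$. Then $\varepsilon\le\pi\le1$ and $E\pi\le q$. Convexity gives $1/\pi\le\pi'/v+(1-\pi')/u$. Since also $1\le1/v$,
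\[
\VO(\pi)\le\|h_0\|^2\left(\frac\xi v+\frac{1-\xi}u\right)
\le\xi\left(\frac\xi v+\frac{1-\xi}u\right)Q_{\pi'}(h)
\le\frac{v}{4u(v-u)}\,Q_{\pi'}(h).
\]
The last constant equals $\Gamma_N(q)$. Taking the infimum over $(\pi',h)$ proves $\VO(\pi^N_\varepsilon)\le\Gamma_N(q)\Vs(q)$.

\emph{Step 2: sharpness.} Fix reference parameters with $\kappa>q$. Let $\delta=\sqrt\varepsilon$ be small, and put $\xi=(1+\sqrt q)/2$. Give the three strata probabilities $(q-\delta,\delta,1-q)$, and set
\[
\phi=\left(\sqrt{\frac{\xi}{q-\delta}},\ 0,\ \sqrt{\frac{1-\xi}{1-q}}\right),\qquad
g=(1,\ 1/\delta,\ 1),
\]
\[
k=\left(\frac1{\sqrt{\xi(q-\delta)}},\ E(g\phi)-\sqrt{\frac{q-\delta}{\xi}},\ 0\right).
\]
These satisfy (A.3). The values of $\phi$ are distinct because $\xi>q$. As $\varepsilon\downarrow0$,
\[
E(g\phi)\to\sqrt{\xi q}+\sqrt{(1-\xi)(1-q)}=\sqrt\xi,\qquad E(k^2)\to1/\xi.
\]

In the second stratum $\sigma=0$, while $\Pr(\sigma>0)=\kappa(1-\delta)>q$. Any budget above the floor in that stratum could be moved to $\{\sigma>0,\ \pi<1\}$, which would strictly decrease $\VO$. Hence $\pi^N_\varepsilon=\varepsilon$ there, and $E(g^2\pi^N_\varepsilon)\le q+\delta$. Lemma A.1 gives, along these models,
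\[
\liminf_{\varepsilon\downarrow0}\mathcal L(\pi^N_\varepsilon)\ge\omega\xi^2/q=\omega\Gamma_N(q).
\]
The index $\omega$ can be arbitrarily close to one, and $\Veff\le\VO$. Together with Step 1, this proves the second assertion. For fixed $P$, the variance $\VO(\pi^N_\varepsilon)$ is nondecreasing in $\varepsilon$. The same models therefore prove (9) at every stated floor.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Write $s=\sqrt{2q}$, $s_1=1+s$, $s_2=2+s$, and $s_3=3+2s$.

\emph{Step 1: a pointwise inequality.} Put $u=q/s_1$, $\zeta=s_1/s_3$, and $\mu=2s_1s_2/(us_3^2)$. Then $1-\zeta=s_2/s_3$ and $\Gamma_1=s_1^3/(us_3^2)$. For $z>1/s_1$, $0<\theta\le1$, and real $x,y$, define
\[
F(z,\theta;x,y)=\Gamma_1\frac{y^2}{\theta}+\mu x(x-y)-\frac{\{(1-\zeta)x+\zeta y\}^2}{uz}.
\]
Expansion gives
\[
s_3^2uzF=s_1^2\left(\frac{s_1z}{\theta}-1\right)y^2-2s_1s_2(z+1)xy+s_2(2s_1z-s_2)x^2.
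\]
Use $s_1z/\theta-1\ge(s_1z-1)/\theta$ and minimize over $y$. The result is
\[
F\ge\frac{s_2}{us_3^2}\,x^2\,\Psi(z,\theta),\qquad
\Psi(z,\theta)=2s_1-\frac{s_2}{z}-\theta s_2\frac{(1+1/z)^2}{s_1-1/z}.
\tag{A.4}
\]
The function $\Psi$ is affine in $\theta\in[0,1]$. It is increasing and concave in $z$, because the subtracted terms are increasing convex functions of $1/z$.

\emph{Step 2: a response to each $\theta$.} Define the increasing affine function
\[
z_*(\theta)=1+\frac{4s_2\theta-s^2}{ss_3}.
\]
Substitution shows that
\[
s_1z_*(0)-1=\frac{ss_2}{s_3}>0,\qquad uz_*(q)=q,\qquad
1-uz_*(1)=\frac{(3+s)(1-q)}{s_1s_3}>0.
\]
Put $z=z_*(\theta)=1+d$, so that $4s_2\theta=s^2+ss_3d$. Then
\begin{align*}
4z(s_1z-1)\Psi(z,\theta)
&=4(s+2s_1d)(s+s_1d)-(s^2+ss_3d)(2+d)^2\\
&=d^2(8+4s-s^2-ss_3d)=4s_2(1-\theta)d^2\ \ge\ 0.
\tag{A.5}
\end{align*}

\emph{Step 3: the design.} Let $z$ range over functions of $\sigma$ with values in $[z_*(0),z_*(1)]$ and $E(uz)\le q$. Let $\theta$ range over functions of $\sigma$ with values in $[0,1]$ and $E\theta\le q$. Both sets are convex and weakly compact. Since $\sigma$ is bounded, $E\{\sigma^2\Psi(z,\theta)\}$ is norm-continuous in each argument. It is concave in $z$ and affine in $\theta$, so the minimax theorem applies.

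For each $\theta$, the choice $z=z_*(\theta)$ is feasible, and (A.5) makes the expectation nonnegative. Hence there is one $z^\dagger$, determined by $q$ and the law of $\sigma$, such that
\[
E\{\sigma^2\Psi(z^\dagger,\theta)\}\ge0\quad\text{for every feasible }\theta.
\tag{A.6}
\]

Set $\pi^\dagger=uz^\dagger$. Take any design $\pi'$ with $E\pi'\le q$ and any $h\in\mathcal H$. Since $\langle h_0,h_0-h\rangle=0$,
\[
\Gamma_1Q_{\pi'}(h)-Q_{\pi^\dagger}\{(1-\zeta)h_0+\zeta h\}
=E\left\{p^2F(1/u,1;h_0,h)+p(1-p)F(z^\dagger,\pi';h_0,h)\right\}.
\]
The first term on the right is nonnegative by (A.4), because $\Psi(1/u,1)\ge\Psi(z_*(1),1)=0$. The second has nonnegative expectation by (A.4) and (A.6), applied with $\theta=E(\pi'\mid\sigma)$. As $\mathcal H$ is affine, Lemma 1 gives $\Veff(\pi^\dagger)\le\Gamma_1Q_{\pi'}(h)$. This proves (a).

\emph{Step 4: the extremal model.} Let $N=8+4s-s^2$ and $c=s_1/\sqrt{s_3}$. Use the following strata.
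\[
\begin{array}{c|cccc}
 & \text{probability} & \phi & g & ck\\ \hline
1 & s^2s_3/N & s_2/(s\sqrt{s_3}) & 1 & (4+3s)/(ss_3)\\[2pt]
2 & s^2(1-q)/N & 1/\sqrt{s_2} & s_2^{3/2}/(s\sqrt{s_3}) & 2\sqrt{s_2}/(s\sqrt{s_3})\\[2pt]
3 & 1-q & 1/\sqrt{s_2} & \sqrt{s_2/s_3} & 0
\end{array}
\]
With $q=s^2/2$, the following polynomial identities hold:
\begin{gather*}
N=2(s_3+1-q)=s_2^2+4(1-q)=4s_2-s^2=4s_3-s_2^2,\\
ss_2/2+1-q=s_1,\qquad s_2(4+3s)+2s(1-q)=s_2^3-s^2s_3=s_1N,\\
(4+3s)^2+4s_2(1-q)=s_3N,\qquad ss_3(4+3s)+2s_2^2(1-q)=s_1^2N.
\end{gather*}
They show that strata 1 and 2 have total probability $q$, that the three pairs $(\phi,g)$ are distinct, and that
\[
E\phi^2=E(ck)^2=1,\quad E(g\phi)=E(ck\phi)=c,\quad E(ckg)=c^2,\quad E(g^2\mid\phi)=1.
\]
In particular, (A.3) holds.

A one-wave design is a function of $(\varsigma\phi,U,\Dt)$. Therefore $E(g^2\pi_1)=E\pi_1\le q$, and Lemma A.1 gives $\mathcal L(\pi_1)\ge\omega c^4/q=\omega\Gamma_1(q)$. This proves (b). Letting $\omega\uparrow1$ gives the final assertion.
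\end{proof}

\subsection{Proof of Theorem 3(a)}

\begin{proof}
\emph{Step 1: the chain.} Let $J$, $H$, and a fair sign $\varsigma$ be independent. Take $H=q^{-1/2}$ with probability $q$ and $H=0$ otherwise, so that $EH^2=1$ and $EH=\sqrt q$. Let $J\in\{0,\ldots,K\}$ have probabilities $m_j$ defined by
\[
cm_j=\frac{2\chi^j}{1+\sqrt q}\quad(j<K),\qquad cm_K=\chi^K.
\]
Summing these terms gives
\[
c=\frac{1-(1-\sqrt q)\chi^K}{\sqrt q}\le2K+1.
\tag{A.7}
\]
Define the covariates by
\begin{align*}
X_j&=\varsigma\left\{\frac{H+1}2\,1(J=j)-\frac{H-1}2\,1(J=j-1)\right\},\qquad0\le j<K,\\
X_K&=\varsigma\left\{H\,1(J=K)-\frac{H-1}2\,1(J=K-1)\right\}.
\end{align*}
They are centered and nonzero. They are orthogonal because $E(H^2-1)=0$. The vector $X$ determines $J$, $H$, and $\varsigma H$.

Let $k=c\,\varsigma H$. Since $E\{H(H\pm1)\}=1\pm\sqrt q$, the choice of the $m_j$ gives $E(kX_0)=1$ and $E(kX_j)=0$ for $j\ge1$. Also, $E(k^2)=c^2$ and $\Pr(k\ne0)=q$.

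Let $g=\sum_jX_j$, for which $a^\top b=1$. Then $g^2=1$ on $\{J<K\}$ and $g^2=H^2$ on $\{J=K\}$.

\emph{Step 2: one link per wave.} Let $0\le j<K$, and suppose that a design $\pi$ depends only on $(U,\Dt)$ on the event $\{J\ge j\}$. We claim that $h_\pi$ depends only on $U$ on $\{J\ge j+1\}$.

On $\{J\ge j\}$, the weight $w_\pi$ equals some function $w(U)$. For $l>j$, the covariate $X_l$ vanishes outside that event. Given $U$ and $\Delta=1$, the vector $X$ has its marginal law. Thus, for $i\le j<l$,
\[
E(w_\pi X_l\mid U,\Delta=1)=w(U)EX_l=0,\qquad
E(w_\pi X_lX_i\mid U,\Delta=1)=w(U)E(X_lX_i)=0.
\]
The matrix $I_\pi$ is therefore block diagonal, and $I_\pi^{-1}a$ has no nonzero coordinate beyond $j$. The covariates $X_0,\ldots,X_j$ vanish on $\{J\ge j+1\}$. The claim now follows from (4).

\emph{Step 3: the final design.} Apply the claim first to $\pi\equiv1$ with $j=0$, and then to $\pi_1,\ldots,\pi_{K-1}$ in turn. By induction, all the variables in (10) are functions of $(U,\Dt)$ on $\{J\ge j\}$, and so is $\pi_j$.

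In particular, $\pi_K$ is independent of $H$ given $J=K$. Hence $E(g^2\pi_K)=E\pi_K\le q$. Lemma A.1 gives $\mathcal L(\pi_K)\ge\omega/(qc^2)$, and (A.7) yields (14).
\end{proof}

\subsection{Proof of Theorem 3(b)}

\begin{proof}
\emph{Step 1: decreasing quadratic forms.} On $\{0<p<1\}$, we have $\eta>0$ almost surely and
\[
\frac1{\pi_0}\le1+\frac{M-1}{\eta\sqrt{p(1-p)}}.
\]
Conditioning on $(U,X)$ and using (7) gives $Q_{\pi_0}(h)\le M\|h\|^2$ for every $h(U,X)$. Define
\[
Q_0=M\langle\cdot,\cdot\rangle,\qquad Q_j=Q_{\pi_j}\quad(1\le j\le K),\qquad Q_{K+1}=0.
\]
The forms $B_j=Q_j-Q_{j+1}$, $0\le j\le K$, are positive semidefinite and sum to $Q_0$. Lemma 1 gives
\[
Q_j(h_j/v_j,h)=1\qquad(h\in\mathcal H,\ 0\le j\le K).
\tag{A.8}
\]
Also, $v_j=\min_{\mathcal H}Q_j$ is nonincreasing in $j$.

\emph{Step 2: an energy identity.} Extend (13) by $r_K=h_K/v_K-r_{K-1}$. For $j<K$, the function $r_j$ is a linear combination of elements of $\mathcal H$. The sum $n_j$ of its coefficients satisfies $n_j=2/v_j-n_{j-1}$, with $n_{-1}=0$. By (A.8), $Q_j(h_j/v_j,r_{j-1})=n_{j-1}$. Expanding the squares gives
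\[
Q_j(r_j)-Q_j(r_{j-1})=
\begin{cases}
4/v_j-4n_{j-1}=2(n_j-n_{j-1}), & j<K,\\
1/v_K-2n_{K-1}, & j=K.
\end{cases}
\]
Summing over all $j$ yields
\[
\sum_{j=0}^KB_j(r_j)=\frac1{v_K}.
\tag{A.9}
\]
Summing only up to $j<K$ yields $Q_{j+1}(r_j)+\sum_{l\le j}B_l(r_l)=2n_j$. Thus every $n_j$ is nonnegative, and the recursion gives $n_j\le2/v_j$. Consequently,
\[
Q_{j+1}(r_j)\le4/v_K\qquad(j<K).
\tag{A.10}
\]

\emph{Step 3: the thresholds.} Write $\sigma_j=|r_j|\sqrt{p(1-p)}$. The cost of a wave is continuous in its threshold and tends to zero as the threshold grows. Hence either $\nu_j=0$ or $E(\pi_{j+1}-\pi_j)=\gamma q/K$. Wherever $\pi_{j+1}>\pi_j$, we have $\sigma_j\ge\nu_j\pi_{j+1}$. Therefore
\[
B_j(r_j)\ge E\left\{\sigma_j^2\,\frac{\pi_{j+1}-\pi_j}{\pi_j\pi_{j+1}}\right\}\ge\nu_j^2\,\frac{\gamma q}K\qquad(j<K),
\]
where for $j=0$ we used $Q_0\ge Q_{\pi_0}$. By (A.9),
\[
\sum_{j<K}q\nu_j^2\le\frac K{\gamma v_K}.
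\tag{A.11}
\]

\emph{Step 4: comparison with an arbitrary design.} Fix $\pi'$ with $E\pi'\le q$ and $h\in\mathcal H$, and write $W=Q_{\pi'}(h)$. By (A.8), $Q_j(r_j+r_{j-1},h)$ equals $2$ for $j<K$ and $1$ for $j=K$. Summing and rearranging gives
\[
2K+1=\sum_{j=0}^KB_j(r_j,h)+2\sum_{j<K}Q_{j+1}(r_j,h).
\tag{A.12}
\]
By Cauchy--Schwarz and (A.9), the first sum is at most $\{Q_0(h)/v_K\}^{1/2}\le(MW/v_K)^{1/2}$.

For the second sum, Cauchy--Schwarz gives
\[
Q_{j+1}(r_j,h)^2\le W\,E\left(r_j^2p^2+\frac{\pi'\sigma_j^2}{\pi_{j+1}^2}\right)
\le W\left\{Q_{j+1}(r_j)+q\nu_j^2\right\}.
\]
The last step uses $\sigma_j\le\nu_j\pi_{j+1}$ on $\{\pi_{j+1}<1\}$ and $\pi'\le1$ on $\{\pi_{j+1}=1\}$. By (A.10) and (A.11), we obtain
\[
\sum_{j<K}Q_{j+1}(r_j,h)\le K\{(4+1/\gamma)W/v_K\}^{1/2}.
\]
Substituting both bounds into (A.12) gives
\[
\sqrt{\frac{v_K}W}\le\frac{\sqrt M+2K\sqrt{4+1/\gamma}}{2K+1}
\le\sqrt{\frac L{1-2\gamma}}+\sqrt{4+\frac1\gamma},
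\]
because $\sqrt M\le1+\sqrt{M-1}$. Finally, $v_K=\Veff(\pi_K)$, and the infimum of $W$ over $(\pi',h)$ is $\Vs(q)$.
\end{proof}

\subsection{Proof of Corollary 1}

\begin{proof}
Every $\omega\in(0,1)$ occurs in a reference model, so (14) gives both lower bounds. Taking $\gamma=\min(1/4,L^{-1/3})$ in (15) gives $L+O(L^{2/3}+1)$. Taking $\gamma=1/4$ gives $2(\sqrt L+2)^2$, which is at most $18$ when $L\le1$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. \emph{Biometrika} 62, 121--128.

Chen, J. and Breslow, N. E. (2004). Semiparametric efficient estimation for the auxiliary outcome problem with the conditional mean model. \emph{Canadian Journal of Statistics} 32.

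Chen, T. and Lumley, T. (2022). Optimal sampling for design-based estimators of regression models. \emph{Statistics in Medicine} 41. arXiv:2106.08530.

Chiba, H. and Morikawa, K. (2026). Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288.

Christiano, P., Kelner, J. A., Madry, A., Spielman, D. A. and Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. \emph{Proceedings of STOC}.

Ene, A. and Vladu, A. (2019). Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. \emph{Proceedings of ICML}.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Hait, S. (2026). Orthogonal validation-augmented Cox regression with internally validated failure indicators: cross-fitted estimation, risk-set linearization, and validation design. arXiv:2608.28839.

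Han, K., Lumley, T., Shepherd, B. E. and Shaw, P. A. (2021). Two-phase analysis and study design for survival models with error-prone exposures. \emph{Statistical Methods in Medical Research} 30. arXiv:2005.05511.

Kluger, D. M. and Bates, S. (2026). M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933.

Kolossov, G., Montanari, A. and Tandon, P. (2023). Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.

Liu, C. and Wang, Q. (2010). Semiparametric estimation for regression coefficients in the Cox model with failure indicators missing at random. \emph{Statistica Sinica} 20.

Lumley, T. (2017). Robustness of semiparametric efficiency in nearly-true models for two-phase samples. arXiv:1707.05924.

McIsaac, M. A. and Cook, R. J. (2015). Adaptive sampling in two-phase designs: a biomarker study for progression in arthritis. \emph{Statistics in Medicine} 34.

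Nan, B., Emond, M. J. and Wellner, J. A. (2004). Information bounds for Cox regression models with missing data. \emph{Annals of Statistics} 32, 723--753.

Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. \emph{Journal of Complexity} 8, 153--175.

Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

Reilly, M. and Pepe, M. S. (1995). A mean score method for missing and auxiliary covariate data in regression models. \emph{Biometrika} 82, 299--314.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.

Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 171--176.

Tao, R., Zeng, D. and Lin, D.-Y. (2020). Optimal designs of two-phase studies. \emph{Journal of the American Statistical Association} 115.

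Wang, R., Wang, Q. and Miao, W. (2023). A maximin optimal approach for sampling designs in two-phase studies. arXiv:2312.10596.

\endgroup
\end{document}
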